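# On the Approximation Ratio of the Exponential Mechanism on Transitive Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aldà and Simon showed that the exponential mechanism minimizes the expected distance between input and output on every graph that has a transitive automorphism group and a regular layer sequence. We ask what transitivity guarantees by itself. We prove that, over transitive graphs with at most $K$ nodes and all privacy parameters, the largest ratio between the error of the exponential mechanism and the optimal error is $(1/3+o(1))\ln K/\ln\ln K$. A ratio of this order already occurs on the 4-regular butterfly graph with $\varepsilon=\ln 2$, and the ratio is unbounded for every fixed $\varepsilon>0$. For Cayley graphs of abelian groups, the largest ratio drops to $(\ln K)^{1/2+o(1)}$. For Cayley graphs of $\mathbb F_2^N$, it is bounded in terms of $\varepsilon$ alone.

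## 1 Introduction

The constraints that differential privacy [6] imposes on a query can be drawn as a graph. Its nodes are the possible answers, and an edge joins two answers that arise from neighboring databases. If the error is measured by the graph distance $d$, the obvious way to release an answer $x$ is the exponential mechanism [10], which returns $y$ with probability proportional to $e^{-\varepsilon d(x,y)}$. Aldà and Simon [1] proved that this choice is optimal under two hypotheses. The first is that the graph is *transitive*, i.e., automorphisms can move any node to any other. The second is that it has a *regular layer sequence*: nodes at the same distance from a start node have equally many neighbors in the preceding layer, and equally many in the following one.

The first hypothesis holds for every sum query over a finite abelian group, whereas the second is much more special. We determine how much can be lost without the second. Let $R$ be the error of the exponential mechanism divided by the smallest error achievable with the same $\varepsilon$. We prove the following for transitive graphs with at most $K$ nodes.

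- The largest possible value of $R$ is $(1/3+o(1))\ln K/\ln\ln K$ (Theorem 2). The upper bound comes from an inequality that does not involve $K$ (Theorem 1).
- On the wrapped butterfly with $\varepsilon=\ln2$, the exponential mechanism has error $\Theta(\ln K)$, while the optimum is $\Theta(\ln\ln K)$ (Theorem 3).
- For every fixed $\varepsilon>0$, however small, $R$ can reach $(\ln K)^{1/4-o(1)}$ (Theorem 4).
- On Cayley graphs of abelian groups, $R=O(\sqrt{\ln K})$, which is tight up to a factor $O(\sqrt{\ln\ln K})$. On Cayley graphs of $\mathbb F_2^N$, we have $R=O(1)$ for fixed $\varepsilon$ (Theorems 5 and 6).

The lower bounds apply to every mechanism whose output probabilities depend only on $d(x,y)$.

*Related Work.* Ghosh et al. [7] proved that geometric noise is universally optimal for a count query, and Brenner and Nissim [5] used the graph model to show how exceptional this is. Alvim et al. [2] showed that the exponential mechanism maximizes the probability of an exactly correct answer, under a uniform prior, on distance-regular graphs and on a class of transitive graphs that contains all Cayley graphs. Our examples show that this can coexist with a very poor expected distance. For that loss, the closest result is the theorem in [1], which gives $R=1$ under both hypotheses. Imola et al. [9] study how to reduce the size of the linear program for the optimal mechanism. Boedihardjo et al. [4] bound the optimal error on a connected metric space from below and from above by a packing parameter, using an exponential mechanism on a net. Their bounds evaluate the parameter at $2\varepsilon$ and at $\varepsilon/3$, respectively. They match for convex subsets of normed spaces, but in general give no comparison at a single privacy level. We know of no earlier tight bound on $R$ for transitive graphs.

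Several of our tools come from other areas. Lemma 4 is a weighted form of Ruzsa's triangle inequality [12], proved by averaging over shortest paths as in Babai and Szegedy [3]. The sets used in Sections 4 and 5 are modeled on the controlled Følner pairs of lamplighter and solvable groups; see Tessera [13]. Section 6 uses Petridis' form of Plünnecke's inequality [11] and the theorem of Gowers et al. [8], and it adapts Ruzsa's example of a box with long axes [12].

## 2 Preliminaries

Unless stated otherwise, $G=(\mathcal K,E)$ is a finite connected transitive graph with $K\ge2$ nodes. We fix a node $o$ and write $|x|=d(o,x)$. We denote by $N_r(A)$ the set of nodes within distance $r$ of a set $A$, and put $B_r=N_r(\{o\})$. Throughout, $\varepsilon>0$ and $\gamma=e^{-\varepsilon}$.

**Definition 1.** *A* mechanism *assigns to every $x\in\mathcal K$ a distribution $P(\cdot|x)$ on $\mathcal K$. It is* $\varepsilon$-differentially private *if $P(y|x')\ge\gamma P(y|x)$ for all $y$ and all adjacent $x,x'$. Its* error *is $\frac1K\sum_{x,y}P(y|x)d(x,y)$. The smallest error of an $\varepsilon$-differentially private mechanism is denoted by* $\mathrm{OPT}$.

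We call $\sum_{x\in A}\gamma^{|x|}$ the *weight* of $A$, and denote the weight of $\mathcal K$ by $Z$.

**Definition 2.** *The* exponential mechanism *is $P(y|x)=\gamma^{d(x,y)}/Z$. Its error and its* approximation ratio *are*
$$\mathrm{EXP}=\frac1Z\sum_x|x|\gamma^{|x|}\qquad\text{and}\qquad R=\frac{\mathrm{EXP}}{\mathrm{OPT}}\ .$$

By transitivity, the normalizing constant does not depend on the input. Thus the mechanism is $\varepsilon$-differentially private, without the usual loss of a factor 2. It is also the best private mechanism of the form $P(y|x)=\varphi(d(x,y))$. Indeed, privacy makes $\varphi(r)\gamma^{-r}$ non-decreasing, and reweighting by a non-decreasing function of the distance cannot reduce the mean distance.

A distribution $p$ on $\mathcal K$ is called *admissible* if $p(x')\ge\gamma p(x)$ for all adjacent $x,x'$. Its *cost* is $\sum_xp(x)|x|$. The first half of the following proof is the averaging step from [1, Lemma 2].

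**Lemma 1.** $\mathrm{OPT}$ *equals the smallest cost of an admissible distribution.*

*Proof.* Let $p$ be admissible with the smallest cost $\lambda$. Given a private mechanism $P$, put $K_y=\sum_xP(y|x)$. If $K_y>0$, then $x\mapsto P(y|x)/K_y$ is admissible. Moving $y$ to $o$ by an automorphism, we get $\sum_xP(y|x)d(x,y)\ge K_y\lambda$. Since $\sum_yK_y=K$, the error of $P$ is at least $\lambda$.

Conversely, let $H$ be the stabilizer of $o$ in the automorphism group, and set
$$P(y|x)=\frac1{|H|}\sum_{\sigma:\,\sigma(y)=o}p(\sigma(x))\ .$$
As $\sigma$ runs through all automorphisms, $\sigma(x)$ takes every value $|H|$ times. Moreover, $\sigma(y)=o$ implies $d(x,y)=|\sigma(x)|$. Hence $P(\cdot|x)$ is a distribution with mean distance $\lambda$ from $x$. Privacy follows from admissibility. □

The last mechanism has the same error on every input, as does the exponential mechanism. All our results therefore hold for the worst-case input as well.

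**Lemma 2.** *The following holds:*

1. $|B_r|\le e^{\varepsilon r}Z$ *for every real $r\ge0$.*
2. $\varepsilon\,\mathrm{EXP}\le\ln(K/Z)\le\ln K$.
3. *If* $\mathrm{OPT}<1$, *then* $R\le1/(1-\mathrm{OPT})$.

*Proof.* The weight of $B_r$ is at least $\gamma^r|B_r|$. This gives the first assertion, and also $Z\ge1$. The distribution $\gamma^{|x|}/Z$ has entropy $\ln Z+\varepsilon\,\mathrm{EXP}$, which is at most $\ln K$. Finally, an optimal admissible $p$ has $p(o)\ge1-\mathrm{OPT}$. Hence $p(x)\ge(1-\mathrm{OPT})\gamma^{|x|}/Z$ for all $x$, and so $\mathrm{OPT}\ge(1-\mathrm{OPT})\,\mathrm{EXP}$. □

Our competitors to the exponential mechanism are constant on a set $A$ and decay exponentially outside of it.

**Lemma 3.** *Let $\emptyset\ne A\subseteq B_\rho$ and let $h\ge0$ be an integer. Then*
$$\mathrm{OPT}\le\rho+h+\frac1{|A|}\sum_{j\ge1}j\gamma^{h+j}\,\bigl|\{x:d(x,A)=h+j\}\bigr|\ .\tag{1}$$

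*Proof.* The distribution proportional to $\gamma^{d(x,A)}$ is admissible, and its normalizing constant is at least $|A|$. Now use $|x|\le\rho+h+\max\{0,d(x,A)-h\}$ and Lemma 1. □

## 3 An Upper Bound for All Transitive Graphs

The next lemma compares an arbitrary admissible distribution with the exponential mechanism. We count the shortest paths through a ball and weight each of them at both endpoints.

**Lemma 4.** *Let $p$ be admissible with cost $\lambda$, let $\mu=\mathrm{EXP}$, and let $\rho>\lambda$. Then*
$$\mu^3-\mu\le\frac{6(2\rho+1)(\lambda+\rho)^2e^{\varepsilon\rho}}{(1-\lambda/\rho)^2}\ .$$

*Proof.* Let $w(y,a,z)$ be the fraction of the shortest paths from $y$ to $z$ that pass through $a$. Let $n_s$ be the number of nodes at distance $s$ from $o$. For every node $a$ and all integers $0\le r\le s$,
$$\sum_{y,z:\ d(y,z)=s,\ d(y,a)=r}w(y,a,z)=n_s\ .\tag{2}$$
Indeed, the left-hand side does not depend on $a$, by transitivity. Its sum over all $a$ counts each of the $Kn_s$ ordered pairs at distance $s$ exactly once.

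We estimate the following quantity in two ways:
$$T=\sum_{a\in B_\rho}\sum_{y,z}w(y,a,z)\,d(y,a)\,d(a,z)\,p(y)\,p(z)\ .$$
A shortest path contains at most $2\rho+1$ nodes of $B_\rho$. For $a\in B_\rho$, we also have $d(y,a)\le|y|+\rho$ and $d(a,z)\le|z|+\rho$. Hence
$$T\le(2\rho+1)(\lambda+\rho)^2\ .\tag{3}$$
If $w(y,a,z)>0$, then $d(y,a)+d(a,z)=d(y,z)$, and admissibility yields $p(y)p(z)\ge\gamma^{d(y,z)}p(a)^2$. We now use (2), the identity $\sum_{r=0}^sr(s-r)=(s^3-s)/6$, and Jensen's inequality:
$$T\ge\Bigl(\sum_{a\in B_\rho}p(a)^2\Bigr)\sum_sn_s\gamma^s\,\frac{s^3-s}6\ge Z\Bigl(\sum_{a\in B_\rho}p(a)^2\Bigr)\frac{\mu^3-\mu}6\ .\tag{4}$$
By the Cauchy–Schwarz inequality, Lemma 2 and Markov's inequality,
$$Z\sum_{a\in B_\rho}p(a)^2\ge\frac{Z\,p(B_\rho)^2}{|B_\rho|}\ge e^{-\varepsilon\rho}\Bigl(1-\frac\lambda\rho\Bigr)^2\ .$$
Together with (3) and (4), this proves the lemma. □

**Theorem 1.** *For every transitive graph and every $\varepsilon>0$,*
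$$R\le11\,(2+t)^{2/3}e^{t/3}\ ,\qquad\text{where }t=\varepsilon\,\mathrm{OPT}\ .$$

*Proof.* Put $\lambda=\mathrm{OPT}$ and $\mu=\mathrm{EXP}$. If $\lambda<1/2$, then $R\le2$ by Lemma 2. If $\lambda\ge1/2$ and $\mu<2$, then $R\le4$. In the remaining case, apply Lemma 4 with $\rho=\lambda(2+t)/(1+t)$. We have
$$2\rho+1\le6\lambda\ ,\quad\lambda+\rho\le3\lambda\ ,\quad\varepsilon\rho\le t+1\ ,\quad1-\frac\lambda\rho=\frac1{2+t}\ ,\quad\mu^3-\mu\ge\frac34\mu^3\ .$$
It follows that $R^3\le432e\,(2+t)^2e^t$, and $432e<11^3$. □

**Corollary 1.** *If $G$ has at most $K$ nodes, then $R\le(1/3+o(1))\ln K/\ln\ln K$ as $K\to\infty$, uniformly in $G$ and $\varepsilon$.*

*Proof.* Put $L=\ln K$ and $t=\varepsilon\,\mathrm{OPT}$. If $t\ge3\ln L-6\ln\ln L$, use the bound $R\le L/t$ from Lemma 2. Otherwise, Theorem 1 gives $R=O(L/(\ln L)^{4/3})$. □

## 4 Matching Lower Bounds: Lamplighter Graphs

We first construct graphs that attain the constant $1/3$. For a large integer $n$, put
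$$\ell=\lceil\ln n\rceil\ ,\qquad m=n\ell^3\ ,\qquad q=m^2n\ ,\qquad\gamma=\ell^{1/n}/q\ .$$
Thus $\varepsilon=(3+o(1))\ln n$. Place three lamps on every edge of the cycle $\mathbb Z_n$. The middle lamp takes values in $\mathbb Z_n$ and is accessible from both endpoints of the edge. The two outer lamps take values in $\mathbb Z_m$, and each is accessible only from the nearer endpoint.

A node of the graph $G_n$ consists of a value for every lamp and the position $z\in\mathbb Z_n$ of a lamplighter. Two distinct nodes are adjacent if one of the following moves leads from one to the other:

- a move of type $+$ or $-$, in which the lamplighter goes to $z+1$ or $z-1$ and sets the three lamps on the traversed edge arbitrarily;
- a move of type $0$, in which the lamplighter stays at $z$ and sets the four lamps accessible from $z$ arbitrarily.

Adding a fixed lamp configuration and rotating the cycle are automorphisms, so $G_n$ is transitive. It has $nq^n$ nodes and diameter at most $2n$. We let $o$ be the all-zero node.

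**Lemma 5.** *On $G_n$, we have* $\mathrm{OPT}\le1+o(1)$ *and* $\mathrm{EXP}\ge(1-o(1))n$.

*Proof.* Let $A\subseteq B_1$ be the set of nodes reachable from $o$ by a move of type $0$, including $o$. Then $|A|=m^2n^2=qn$.

Fix a word over $\{+,-,0\}$. The number of nodes reachable from $o$ by moves of these types is the number of settings of the lamps that the moves touch. Appending a letter to a nonempty word multiplies this number by at most the following factor:

| last letter | append $+$ | append $-$ | append $0$ |
|---|---|---|---|
| $+$ | $q$ | $1$ | $mn$ |
| $-$ | $1$ | $q$ | $mn$ |
| $0$ | $m$ | $m$ | $1$ |

Each row sums to at most $Q=q+mn+1\le q(1+2/m)$. For large $n$, this gives
$$(Q\gamma)^r\le2\ell^{r/n}\qquad(0\le r\le2n)\ .\tag{5}$$

A node at distance $r\ge1$ from $A$ is reached by a word of length $r+1$ that begins with $0+$ or $0-$. There are at most $|A|\cdot2mQ^{r-1}$ such nodes. By (5) and Lemma 3 with $\rho=1$ and $h=0$,
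$$\mathrm{OPT}\le1+2m\gamma\sum_{r=1}^{2n}r(Q\gamma)^{r-1}=1+O\Bigl(\frac{mn^2\ell^2}q\Bigr)=1+O(1/\ell)\ .$$

We turn to the exponential mechanism. A shortest path from $o$ to a node outside $A$ begins with $+$, $-$, $0+$ or $0-$. So the number of nodes $x\notin A$ with $|x|=r$ is at most
$$2qQ^{r-1}+qn\cdot2mQ^{r-2}\le4Q^r\ .$$
The weight of $A$ is at most $1+\gamma qn=O(n)$. For fixed $0<\eta<1$, it follows from (5) that $B_{(1-\eta)n}$ has weight $O(n\ell^{1-\eta})$.

On the other hand, for every $r<n$, a sequence of $r$ moves of type $+$ reaches $q^r$ nodes, all with position $r$. Hence
$$Z\ge\sum_{r=0}^{n-1}\ell^{r/n}\ge(\eta n/2-1)\,\ell^{1-\eta/2}\ .$$
Thus $B_{(1-\eta)n}$ has weight $o(Z)$. Since $\eta$ was arbitrary, the lemma follows. □

We have arrived at our main result.

**Theorem 2.** *The supremum of $R$ over all transitive graphs with at most $K$ nodes and all $\varepsilon>0$ is*
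$$\Bigl(\frac13+o(1)\Bigr)\frac{\ln K}{\ln\ln K}\ .$$

*Proof.* The upper bound is Corollary 1. For the lower bound, take the largest $n$ for which $G_n$ has at most $K$ nodes. Since $\ln(nq^n)=(3+o(1))n\ln n$, we have $n=(1/3+o(1))\ln K/\ln\ln K$. Now apply Lemma 5. □

Lemma 5 also shows that the exponent $t/3$ in Theorem 1 cannot be replaced by $ct$ with $c<1/3$. Likewise, the threshold $1$ in the third assertion of Lemma 2 is exact.

In $G_n$, both the degree and $\varepsilon$ grow with $n$. Neither is needed for the order of magnitude. The *wrapped butterfly* is defined like $G_n$, but with a single binary lamp per edge and with moves of types $+$ and $-$ only. It is transitive and 4-regular, has $K=n2^n$ nodes, and has diameter at most $2n$.

**Theorem 3.** *On the wrapped butterfly with $\varepsilon=\ln2$, we have* $\mathrm{EXP}=\Theta(n)$ *and* $\mathrm{OPT}=\Theta(\ln n)$.

*Proof.* Lift the route of the lamplighter along a walk from $o$ to $\mathbb Z$. Suppose that it covers the interval $[-a,b]$ and ends at $z$. Put $L=a+b$ and $i=L-|z|$. The walk has length at least $L+i$ and can produce at most $2^L$ lamp configurations. Given $L$ and $i$, there are at most $2(i+1)$ triples $(a,b,z)$. Therefore
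$$|B_r|\le\sum_{i\ge0}2(i+1)\sum_{0\le L\le r-i}2^L\le16\cdot2^r\ .\tag{6}$$
So each layer has weight at most 16. Walks with moves of type $+$ only show, as before, that $Z\ge n$. Hence $\mathrm{EXP}=\Theta(n)$. Lemma 2 and Theorem 1 now force $\mathrm{OPT}=\Omega(\ln n)$.

Let $h=\lceil3\log_2n\rceil$. Let $A$ consist of the nodes with position 0 whose lamps are zero outside $[-h,h]$. Then $A\subseteq B_{4h}$. No lamp outside this interval can be reached in $h$ moves, so $|N_h(A)|\le(2h+1)|A|$. By (6),
$$|N_{h+j}(A)|\le|N_h(A)|\,|B_j|\le16(2h+1)2^j|A|\ .$$
Lemma 3 gives $\mathrm{OPT}\le5h+O(hn^22^{-h})=O(\ln n)$. □

## 5 Arbitrary Privacy Parameters: Nilpotent Groups

In both examples above, balls grow at a rate close to $e^\varepsilon$. A lamplighter gains at least one bit per step, so these constructions do not reach small values of $\varepsilon$. To slow the growth down, we replace the lamps by a fine lattice, on which each step acts by a small shear. For a long time, the shear is nearly indistinguishable from a diagonal map, and this reproduces the geometry of the lamplighter.

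We first record a standard covering bound.

**Lemma 6.** *For every nonempty $A\subseteq\mathcal K$ and all integers $s\ge1$ and $j\ge0$,*
$$|N_{s+j}(A)|\le|N_s(A)|\cdot|B_{j+3}|/|B_1|\ .$$

*Proof.* Choose a maximal subset of $N_{s-1}(A)$ whose balls of radius 1 are pairwise disjoint. It has at most $|N_s(A)|/|B_1|$ elements. Every node of $N_{s-1}(A)$ is within distance 2 of it, so every node of $N_{s+j}(A)$ is within distance $j+3$. □

For the rest of this section, $\varepsilon$ is fixed, implied constants may depend on it, and $k$ is a large odd integer. Put
$$\sigma=\frac{(k+1)^2}4\ ,\quad n=\Bigl\lfloor\frac\sigma{\varepsilon\sqrt k}\Bigr\rfloor\ ,\quad M=\lceil k\ln^2k\rceil\ ,\quad h=\lceil k\ln^4k\rceil\ ,\quad\kappa=\varepsilon-\frac Mn\ ,\quad\delta=\frac\kappa\sigma\ .$$
Note that $n=\Theta(k^{3/2})$, $\kappa\to\varepsilon$, and $n\delta\le k^{-1/2}$.

**Lemma 7.** *There are a Cayley graph $G_0$ of a nilpotent group of order $e^{O(k^2\ln k)}$, a nonempty set $A\subseteq B_{4h+2}$, and a positive number $\Delta=O(k\ln k)$ such that:*

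1. $|B_r|\le|B_1|\,e^{\kappa r+\Delta(1+r/n)}$ *for all integers $r\ge0$;*
2. $|B_n|\ge|B_1|\,e^{\kappa n-\Delta}$;
3. $|N_h(A)|\le e^\Delta|A|$.

*Proof.* Let $W$ be the $(k+1)$-dimensional space of symmetric tensors in $(\mathbb R^2)^{\otimes k}$, with the inherited Euclidean norm and closed unit ball $C$. A $2\times2$ matrix $g$ acts on $W$ by $\hat g=g^{\otimes k}$, and $\|\hat g\|\le\|g\|^k$.

*Step 1: comparison with a diagonal map.* Consider
$$u_t=\begin{pmatrix}1&2t\\0&1\end{pmatrix}\ ,\qquad a_t=\begin{pmatrix}\cosh t&\sinh t\\\sinh t&\cosh t\end{pmatrix}\ .$$
We have $a_{-t}u_t=I+tJ+O(t^2)$ with $J$ antisymmetric. So this matrix and its inverse have norm $1+O(t^2)$. Consequently, there is an absolute constant $c\ge1$ such that $\hat u_tC\subseteq c\,\hat a_tC$ whenever $|t|\le k^{-1/2}$.

In a suitable orthonormal basis of $W$, independent of $t$, the map $\hat a_t$ is diagonal with entries $e^{(k-2i)t}$ for $0\le i\le k$. The positive numbers among the $k-2i$ sum to $\sigma$, and the negative ones to $-\sigma$.

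For $-k^{-1/2}\le s\le t\le k^{-1/2}$, let $P^+[s,t]$ be the centered box in this basis whose $i$-th half-side is the maximum of $e^{(k-2i)s}$ and $e^{(k-2i)t}$. Define $P^-[s,t]$ in the same way with the minimum. Then $\operatorname{vol}P^\pm[s,t]=2^{k+1}e^{\pm\sigma(t-s)}$, and
$$\bigcup_{s\le\tau\le t}\hat u_\tau C\subseteq cP^+[s,t]\ ,\qquad\hat u_sC\cap\hat u_tC\subseteq cP^-[s,t]\ .\tag{7}$$

*Step 2: the lattice.* Put $f_1=(2\delta,0)$ and $f_2=(0,1)$. Let $\Lambda\subset W$ be the lattice with basis $e^{-k}f_1^if_2^{k-i}$ for $0\le i\le k$, where a product denotes the average of the tensor products over all orderings. These vectors are pairwise orthogonal, with norms between $e^{-O(k\ln k)}$ and $e^{-k}$.

Put $U=\hat u_\delta$. Since $u_\delta f_1=f_1$ and $u_\delta f_2=f_1+f_2$, the map $U$ is a unipotent automorphism of $\Lambda$. For every positive integer $L$, its power $U^L$ is the identity modulo $L\Lambda$.

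Let $F$ be a symmetric convex body containing $e^{-\sqrt k}C$. The centered fundamental cell of $\Lambda$ lies in $F/2$. Its translates by the points of $\Lambda\cap F$ therefore cover $F/2$ and lie in $3F/2$. Thus $|\Lambda\cap F|$ is within a factor $2^{k+1}$ of $\operatorname{vol}F/\det\Lambda$.

Put $X=\Lambda\cap C$ and $V=|X|$. Since $\operatorname{vol}C\ge e^{-O(k\ln k)}$, we obtain
$$|\Lambda\cap\beta P^\pm[s,t]|\le V\,e^{\pm\sigma(t-s)+O(k\ln k)}\qquad(1\le\beta\le cn)\ .\tag{8}$$

*Step 3: an infinite graph.* Consider the nilpotent group $\Lambda\rtimes\mathbb Z$, with product $(v,z)(v',z')=(v+U^zv',z+z')$. It is generated by $(0,\pm1)$ and the nonzero elements of $X\times\{0\}$. A move in its Cayley graph either changes $z$ by 1 or adds an element of $U^zX$ to $v$. In particular, $|B_1|=V+2$.

Consider a walk of length at most $r\le n$ from the identity, during which $z$ covers $[-a,b]$. Then $a+b\le r$, and by (7) the walk ends with $v\in cnP^+[-a\delta,b\delta]$. Summing (8) over the at most $(n+1)^3$ choices of $(a,b,z)$, and using $\sigma\delta=\kappa$, we get
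$$|B_r|\le V\,e^{\kappa r+O(k\ln k)}\qquad(0\le r\le n)\ .\tag{9}$$

Next, let $-n\le i\le j\le n$. Take two representations of the same vector as an element of $U^iX+U^jX$. By (7), their first summands differ by an element of $\Lambda\cap2cP^-[i\delta,j\delta]$. There are $V^2$ representations in total, so (8) yields
$$|U^iX+U^jX|\ge V\,e^{\kappa(j-i)-O(k\ln k)}\ .\tag{10}$$
As $(X+U^{n-2}X)\times\{n-2\}\subseteq B_n$, this gives the second assertion.

Put $A=(U^{-h}X+U^hX)\times\{0\}$, so that $A\subseteq B_{4h+2}$. Every $(v,z)\in N_h(A)$ satisfies $|z|\le h$ and $v\in c(h+2)P^+[-h\delta,h\delta]$. Comparing (8) with (10) gives the third assertion.

*Step 4: a finite quotient.* Every $(v,z)\in B_n$ has $|z|\le n$ and $\|v\|\le cne^{\sqrt k}$. Every nonzero vector of $L\Lambda$ has norm at least $Le^{-O(k\ln k)}$. So, for some integer $L=e^{O(k\ln k)}$, the homomorphism onto $(\Lambda/L\Lambda)\rtimes\mathbb Z_L$ is injective on $B_n$.

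Let $G_0$ be the Cayley graph of this quotient with respect to the images of the generators. It has $L^{k+2}$ nodes. The homomorphism maps neighborhoods of sets onto the neighborhoods of their images, and $N_h(A)\subseteq B_n$. Therefore (9) and the last two assertions carry over to $G_0$.

Finally, Lemma 6 and (9) give $|B_{s+n-3}|\le|B_s|\,e^{\kappa(n-3)+O(k\ln k)}$ for all $s\ge1$. Iterating this extends (9) to the first assertion. □

Lemma 7 controls volumes only up to a factor $e^\Delta$. We multiply $G_0$ by a torus whose growth dominates this uncertainty.

**Theorem 4.** *For every $\varepsilon>0$, there are arbitrarily large Cayley graphs of finite nilpotent groups on which $R\ge(\ln K)^{1/4-o(1)}$.*

*Proof.* Let $G$ be the strong product of $G_0$ with $M$ cycles of length $2n+1$. This is a Cayley graph of the product group, and its distance is the maximum of the distances in the factors. It satisfies $\ln K=O(k^2\ln k)$.

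We keep the notation $B_r$ for balls in $G_0$, and write $b_r$ for the size of a ball of radius $r$ in $G$. Then $b_r=|B_r|(2\min\{r,n\}+1)^M$. Since $\varepsilon=\kappa+M/n$ and $\Delta=o(M)$, Lemma 7 gives
$$\gamma^rb_r\le|B_1|(2\min\{r,n\}+1)^Me^{\Delta-r/n}\ ,\qquad Z\ge\gamma^nb_n\ge|B_1|(2n+1)^Me^{-M-\Delta}\ .\tag{11}$$
For large $n$, we have $(n/5+1)/(2n+1)\le1/9$. Hence the nodes with $|x|\le n/10$ have weight at most $ne^{2\Delta}(e/9)^MZ=o(Z)$. Thus $\mathrm{EXP}\ge n/20$ for large $k$.

Now apply Lemma 3 to $A'=A\times\{0\}$ with $\rho=4h+2$. We have $|N_h(A')|\le e^\Delta(2n+1)^M|A'|$ and $b_1\ge|B_1|$. By Lemma 6 and (11), the last term in (1) is at most
$$\gamma^he^{2\Delta+3\varepsilon}(2n+1)^{2M}\sum_{j\ge1}je^{-j/n}=\exp\bigl(-\varepsilon h+O(k\ln^3k)\bigr)=o(1)\ .$$
So $\mathrm{OPT}\le5h+3$, and $R=\Omega(\sqrt k/\ln^4k)$. □

For $\varepsilon=\ln2$, Theorem 3 improves the exponent $1/4$ to $1$. We do not know whether this is possible for every fixed $\varepsilon$.

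## 6 Sum Queries: Abelian Groups

Suppose that each record belongs to a generating set $S$ of a finite abelian group, and that we release the sum of the records. Adding or removing a record then corresponds to an edge of the Cayley graph generated by $S$ and $-S$. We show that the ratio is much smaller in this case.

The argument applies more generally to *normal* Cayley graphs, whose generating set is closed under conjugation. We take $o$ to be the identity, so that $N_r(A)=AB_r$ for integers $r$.

**Lemma 8 ([11]).** *Let $X,B$ be finite nonempty subsets of a group. Suppose that $L=|XB|/|X|$ satisfies $L\le|YB|/|Y|$ for all nonempty $Y\subseteq X$. Then $|CXB|\le L|CX|$ for every finite set $C$.*

If $B$ is closed under conjugation, then $BX=XB$, and taking $C=B^{j-1}$ gives $|XB^j|\le L|XB^{j-1}|$. Choosing $X\subseteq A$ to minimize $|XB|/|X|$, we obtain Plünnecke's inequality for every nonempty $A$:
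$$|B^j|\le\bigl(|AB|/|A|\bigr)^j\,|A|\ .\tag{12}$$

**Lemma 9.** *Let $G$ be a normal Cayley graph, $\lambda=\mathrm{OPT}$ and $r=\lceil18\lambda+3/\varepsilon\rceil$. Then $|B_{jr}|\le(e^{\varepsilon r}/4)^j|B_r|$ for all integers $j\ge1$.*

*Proof.* Let $p$ be an optimal admissible distribution, and put $A_\tau=\{x\in B_{2\lambda}:p(x)>\tau\}$. By Markov's inequality,
$$\int_0^\infty|A_\tau|\,d\tau=p(B_{2\lambda})\ge\frac12\ .$$
If $x\in N_r(A_\tau)$, then $d(x,A_\tau)\le\min\{r,|x|+2\lambda\}$, so that $\tau<p(x)e^{\varepsilon\min\{r,|x|+2\lambda\}}$. The nodes with $|x|>16\lambda$ have total probability at most $1/16$. Therefore
$$\int_0^\infty|N_r(A_\tau)|\,d\tau\le\frac{e^{\varepsilon r}}{16}+e^{18\varepsilon\lambda}\le\Bigl(\frac1{16}+e^{-3}\Bigr)e^{\varepsilon r}<\frac{e^{\varepsilon r}}8\ .$$
Thus some nonempty $A_\tau\subseteq B_r$ satisfies $|A_\tau B_r|\le e^{\varepsilon r}|A_\tau|/4$. Apply (12) with $B=B_r$. □

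**Theorem 5.** *With absolute implied constants, the following holds:*

1. *On normal Cayley graphs,* $R=O(1+\varepsilon\,\mathrm{OPT})$ *and* $R=O(\sqrt{\ln K})$.
2. *On Cayley graphs of $\mathbb F_2^N$, $R=O(e^{25\varepsilon})$.*

*Proof.* Let $\lambda$ and $r$ be as in Lemma 9. If $\lambda<1/2$ or $\varepsilon\lambda<1$, then $R=O(1)$ by Lemma 2 or Theorem 1. We may therefore assume that neither holds, which implies $r\le23\lambda$.

1. By Lemmas 2 and 9, the nodes with $\lceil|x|/r\rceil=j\ge1$ have weight at most $\gamma^{(j-1)r}|B_{jr}|\le e^{2\varepsilon r-j}Z$. Hence
$$\mathrm{EXP}\le r\Bigl(\lceil2\varepsilon r\rceil+\sum_{i\ge1}ie^{-i}\Bigr)\le r(2\varepsilon r+2)\ ,$$
so $R=O(\varepsilon\lambda)$. Multiplying by the bound $R\le\ln K/(\varepsilon\lambda)$ from Lemma 2 gives $R^2=O(\ln K)$.

2. Gowers et al. [8] proved that a nonempty set $B\subseteq\mathbb F_2^N$ with $|B+B|\le L|B|$ is covered by at most $2L^{12}$ cosets of a subgroup $H$ with $|H|\le|B|$. By Lemma 9, this applies to $B_r$ with $L=e^{2\varepsilon r}$. Let $k$ be the dimension of $\mathbb F_2^N/H$. Some $k$ generators map to a basis of this quotient, and their subset sums lie in distinct cosets. As $\varepsilon r\ge3$, it follows that
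$$\sum_{i\le r}\binom ki\le2e^{24\varepsilon r}\le e^{25\varepsilon r}\ .$$
If $k\le2r$, the sum is at least $2^{k-1}$, so $k=O(\varepsilon r)$. If $k>2r$, it is at least $(k/r)^r$, so $2<k/r\le e^{25\varepsilon}$, which also forces $\varepsilon>1/40$. In both cases $k=O(\varepsilon re^{25\varepsilon})$. Since $K\le2^k|B_r|$, Lemma 2 gives $\varepsilon\,\mathrm{EXP}\le k\ln2+\varepsilon r$. Hence $\mathrm{EXP}=O(\lambda e^{25\varepsilon})$. □

The exponent $1/2$ in the first assertion is the right one.

**Theorem 6.** *There are arbitrarily large Cayley graphs of abelian groups on which, for suitable $\varepsilon$,*
$$R\ge\Bigl(\frac12-o(1)\Bigr)\sqrt{\frac{\ln K}{\ln\ln K}}\ .$$

*Proof.* Let $m=n^n$ and $\gamma=1/(nm)$. Take the additive group of $2\times n$ tables over $\mathbb Z_m$. The generators are the nonzero tables supported on the first row or on a single column. Let $w(x)$ be the number of nonzero columns of $x$, and let $c(x)$ be the number of nonzero entries in its second row. Then $|x|=\min\{w(x),c(x)+1\}$.

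The distribution proportional to $\gamma^{c(x)}$ is admissible, and under it $c(x)$ has mean at most $nm\gamma=1$. Thus $\mathrm{OPT}\le2$.

Since the diameter is at most $n$, we have $Z\ge m^{2n}\gamma^n=(m/n)^n$. The tables with $|x|=c(x)+1$ have weight at most
$$\gamma m^n(1+m\gamma)^n\le(e/n)Z\ .$$
The tables with $|x|=w(x)<n$ have weight at most
$$2^n(m^2\gamma)^{n-1}\le(2^nn/m)Z\ .$$
All other tables have $|x|=n$, so $\mathrm{EXP}\ge(1-o(1))n$. Finally, $\ln K=2n^2\ln n$ gives $n=(1+o(1))\sqrt{\ln K/\ln\ln K}$. □

Theorems 5 and 6 leave a factor of order $\sqrt{\ln\ln K}$ undetermined. We also leave open whether the second assertion of Theorem 5 extends to all finite abelian groups.

## References

1. Aldà, F., Simon, H.U.: On the optimality of the exponential mechanism. In: Cyber Security Cryptography and Machine Learning (CSCML). Springer (2017)
2. Alvim, M.S., Andrés, M.E., Chatzikokolakis, K., Palamidessi, C.: On the relation between differential privacy and quantitative information flow. In: Automata, Languages and Programming (ICALP) (2011), arXiv:1109.6761
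3. Babai, L., Szegedy, M.: Local expansion of symmetrical graphs. Combinatorics, Probability and Computing 1(1), 1–11 (1992)
4. Boedihardjo, M., Strohmer, T., Vershynin, R.: Metric geometry of the privacy-utility tradeoff. arXiv:2405.00329 (2024)
5. Brenner, H., Nissim, K.: Impossibility of differentially private universally optimal mechanisms. In: FOCS. pp. 71–80 (2010)
6. Dwork, C., McSherry, F., Nissim, K., Smith, A.: Calibrating noise to sensitivity in private data analysis. In: TCC. pp. 265–284 (2006)
7. Ghosh, A., Roughgarden, T., Sundararajan, M.: Universally utility-maximizing privacy mechanisms. In: STOC. pp. 351–360 (2009)
8. Gowers, W.T., Green, B., Manners, F., Tao, T.: On a conjecture of Marton. Annals of Mathematics 201(2), 515–549 (2025)
9. Imola, J., Kasiviswanathan, S., White, S., Aggarwal, A., Teissier, N.: Balancing utility and scalability in metric differential privacy. In: UAI. PMLR 180, pp. 885–894 (2022)
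10. McSherry, F., Talwar, K.: Mechanism design via differential privacy. In: FOCS. pp. 94–103 (2007)
11. Petridis, G.: New proofs of Plünnecke-type estimates for product sets in groups. Combinatorica 32(6), 721–733 (2012)
12. Ruzsa, I.Z.: Sumsets and structure. In: Combinatorial Number Theory and Additive Group Theory, pp. 87–210. Birkhäuser (2009)
13. Tessera, R.: Asymptotic isoperimetry on groups and uniform embeddings into Banach spaces. Commentarii Mathematici Helvetici 86(3), 499–535 (2011), arXiv:math/0603138
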